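\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\BB{\mathbb{B}}
\def\one{\mathbf{1}}

\begin{document}

\title{Depth Hierarchy of Deep Neural Networks with\\ ${\rm ReLU}^k$ Activation at Fixed Polynomial Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A network with $L$ hidden layers and the ReLU$^k$ activation, $k\ge2$, is a piecewise polynomial of degree at most $k^L$, and every polynomial of that degree is such a network. We show that for piecewise polynomials the degree gives no upper bound on the depth. For every $L$ there is a function of degree at most $2k^2$, in $\mathcal O(L\log k)$ variables, that is represented with $L$ hidden layers but not with $L-1$, whatever the widths and the real weights. In $d$ variables, some network functions of degree at most $2k^2$ require $2^{\Omega(d)}/\log k$ hidden layers. An exponential lower bound also holds for every nonpolynomial $C^1$ spline activation, in contrast with ReLU, for which two hidden layers always suffice. The results come from a construction that turns an instance of polynomial ideal membership into a function whose least depth is, up to an additive constant, the base-$k$ logarithm of the least degree of a membership certificate.
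\end{abstract}

\section{Introduction}
Much of the practical success of neural networks is attributed to their depth, and a basic task of the theory is to identify what additional layers provide. One line of work shows that depth can save an exponential amount of width \cite{telgarsky,eldan,safran}. Another removes all restrictions on the width and asks which functions can be represented exactly with a given number of layers. We study the second question for the activation ReLU$^k(t)=\max\{0,t\}^k$ with $k\ge2$.

For ReLU the answer is now known. Arora et al.\ \cite{arora} represented all continuous piecewise linear functions on $\RR^d$ with $\lceil\log_2(d+1)\rceil$ hidden layers. This number was conjectured to be necessary \cite{hertrich}, and it is necessary for integer weights \cite{haase}. For real weights the conjecture was disproved in \cite{bakaev}, and Brunck, Hertrich, Ruess, Stade and Yehudayoff \cite{brunck} then showed that every ReLU network equals one with two hidden layers. Small depth also suffices on polyhedral partitions when ReLU is combined with its powers. Following the representation of Lagrange finite elements in \cite{hexu}, Hu and Xu \cite{huxu} proved that three hidden layers with the activations ReLU$,\dots,$ReLU$^k$ represent all continuous piecewise polynomials of degree at most $k$ on such partitions. They also proved that two layers do not suffice for $d\ge3$ and $k\ge2$.

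When ReLU$^k$ is the only activation, each layer can multiply the degree by $k$. Exact representations of polynomials were given in \cite{li}, and He, Mao and Xu \cite{hmx} constructed every polynomial of degree at most $k^L$ with $L$ hidden layers. The same growth of the degree underlies their results on adaptive approximation. Thus the least depth of a polynomial is determined by its degree. In view of \cite{brunck,huxu}, one may ask whether a higher degree is essentially all that depth provides: can every ReLU$^k$ network whose pieces have low degree be rewritten with few layers?

We show that it cannot, already at degree $2k^2$, where counting degrees requires only three layers. Theorem~\ref{thm:hierarchy} gives, for every $L$, a function of degree at most $2k^2$ in at most $9L\log_2k$ variables whose least depth is exactly $L$. Theorem~\ref{thm:exp} gives network functions of the same degree in $d$ variables whose least depth is exponential in $d$. For ReLU$^2$ these functions have degree at most eight. The lower bounds allow arbitrary widths and real weights, and they hold on arbitrarily small balls about the origin. The closest earlier result that we know of is the separation of two and three layers in \cite{huxu}. We are not aware of an earlier unbounded lower bound on the depth at fixed degree with unrestricted widths and weights.

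Both theorems rest on one construction, analyzed in Theorem~\ref{thm:reduction}. From polynomials $p,b_1,\dots,b_n$ we build a function $f_{p,b}$ of low degree. An identity $p=\sum_iA_ib_i$ yields a network for $f_{p,b}$ in which all pieces of high degree cancel. Conversely, from any network of depth $L$ for $f_{p,b}$ we recover such an identity with $\deg A_i\le2k^L$. The recovery uses alternating sums along a flag, an idea familiar from Hadwiger's invariants of polytopes \cite{hadwiger} and from the work of Varchenko and Gelfand on Heaviside functions \cite{vg}. We apply it to nonlinear functionals of the surfaces on which the neurons switch. The hard instances are the ideals of Mayr and Meyer \cite{mm} and a variant of the Masser--Philippon example for the effective Nullstellensatz (see \cite{brownawell}).

We end this section with the definitions. Section~\ref{sec:construct} constructs the functions $f_{p,b}$ and their networks. Section~\ref{sec:recover} recovers ideal membership from an arbitrary network. Section~\ref{sec:depth} proves the two separation theorems, and Section~\ref{sec:conclusions} discusses their scope.

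\begin{definition}[ReLU$^k$ networks]
Fix an integer $k\ge2$ and let $\sigma_k(t)=\max\{0,t\}^k$. Let $\Sigma_0^k$ be the space of affine functions on $\RR^d$, and put
\[
\Sigma_L^k=\operatorname{span}\{\sigma_k(g):\ g\in\Sigma_{L-1}^k\},\qquad L\ge1 .
\]
These spaces contain the constants. Hence $\Sigma_L^k$ consists of the fully connected {\rm ReLU}$^k$ networks with $L$ hidden layers, arbitrary finite widths, and arbitrary real weights and biases. We call $L$ the depth.
\end{definition}

\begin{definition}[Degree]
A function on $\RR^d$ has degree at most $N$ if there is a nonzero polynomial $Q$ such that the function is a polynomial of total degree at most $N$ on each connected component of $\{Q\ne0\}$.
\end{definition}

Every function in $\Sigma_L^k$ is continuously differentiable and has degree at most $k^L$. We write $\BB^d$ for the unit ball of $\RR^d$.

\section{Representing Functions of Degree $2k^2$}\label{sec:construct}
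This section defines the functions used throughout the paper and bounds their depth from above. We first record the standard multiplication property of ReLU$^k$ networks (cf.\ \cite{li,hmx}).

\begin{lemma}\label{lem:product}
A product of $k$ functions from $\Sigma_{L-1}^k$ belongs to $\Sigma_L^k$. In particular, $\Sigma_{L-1}^k\subset\Sigma_L^k$, and $\Sigma_L^k$ contains all polynomials of degree at most $k^L$. If $g\in\Sigma_j^k$, $j\le L$, and $A$ is a polynomial of degree at most $k^L-k^j$, then $Ag\in\Sigma_L^k$.
\end{lemma}

\begin{proof}
For any $q_0,\dots,q_k$ we have the polarization identity
\begin{equation}\label{eq:polar}
k!\,q_1\cdots q_k=\sum_{T\subset\{1,\dots,k\}}(-1)^{k-|T|}\Big(q_0+\sum_{i\in T}q_i\Big)^k .
\end{equation}
Together with $t^k=\sigma_k(t)+(-1)^k\sigma_k(-t)$, it proves the first statement, and the second follows by induction. For the last statement, let $L>j$ and let $A$ be a monomial. Write $A=A_0A_1\cdots A_{k-1}$ with $\deg A_0\le k^{L-1}-k^j$ and $\deg A_i\le k^{L-1}$ for $i\ge1$. By induction, the $k$ functions $A_0g,A_1,\dots,A_{k-1}$ belong to $\Sigma_{L-1}^k$.
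\end{proof}

\begin{definition}[Membership degree]
For $p,b_1,\dots,b_n\in\RR[x]$, $x\in\RR^m$, let $D(p;b)$ be the least integer $D\ge0$ such that $p=\sum_iA_ib_i$ with polynomials $A_i$ of degree at most $D$. If $p$ is not in the ideal $(b_1,\dots,b_n)$, let $D(p;b)=\infty$.
\end{definition}

For the construction we assume that $\deg p\le1$ and $\deg b_i\le2$. We use the variables
\[
(\xi,t),\qquad \xi=(x,u,z,z'),\qquad u,z,z'\in\RR^{n+3},\quad t\in\RR,
\]
so that the dimension is $d=m+3n+10$. Let
\[
\Gamma=\{\xi:\ u_{3+i}=b_i(x)\ (1\le i\le n),\ \ z=\alpha u,\ z'=\alpha'u\ \text{ for some }\alpha,\alpha'\in\RR\}.
\]
This set is parametrized polynomially by $(x,u_1,u_2,u_3,\alpha,\alpha')\in\RR^{m+5}$. Let $I\subset\RR[\xi]$ be the ideal of all polynomials vanishing on $\Gamma$. It contains the minors
\[
M_{ij}=u_iz_j-u_jz_i,\qquad M'_{ij}=u_iz'_j-u_jz'_i .
\]
We list the polynomials
\[
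M_{1j},\quad M'_{1j}\quad(2\le j\le n+3),\qquad u_{3+i}-b_i(x)\quad(1\le i\le n)
\]
as $y_0,\dots,y_r$, with $y_0=M_{12}$. They lie in $I$ and have degree at most two. On the half-space $\{u_1>0\}$, the functions
\begin{equation}\label{eq:coords}
x,\ u_1,\ u_2,\ u_3,\ z_1,\ z_1',\ y_0,\dots,y_r
\end{equation}
form a global system of smooth coordinates, in which $y$ ranges over $\RR^{r+1}$ and $\Gamma$ is given by $y=0$. Fix $\xi^*\in\Gamma$ with $u_1=2$, and put
\[
\delta=\det\begin{pmatrix}u_1&u_2&u_3\\ z_1&z_2&z_3\\ z_1'&z_2'&z_3'\end{pmatrix},\qquad
w=p\,\delta\,y_0^{k-2},\qquad
\chi=\sigma_k\big(1-|\xi-\xi^*|^2\big).
\]
Note that $w\in I$. Finally, we use the homogeneous B-splines
\[
S_a=\sum_{i=0}^{k+1}(-1)^i\binom{k+1}{i}\sigma_k(y_a-iy_0),\qquad 1\le a\le r .
\]
A difference of order $k+1$ annihilates polynomials of degree $k$, so
\begin{equation}\label{eq:bspline}
S_a=0\ \text{ if }|y_a|\ge(k+1)|y_0|,\qquad S_a=\sigma_k(y_a)\ \text{ if }|y_a|<y_0 .
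\end{equation}

\begin{definition}
For a function $h(\xi)$, let $\Delta_hF(\xi,t)=F(\xi,t)-F(\xi,t-h(\xi))$. We define
\begin{equation}\label{eq:f}
f_{p,b}=\one_{\{y_0>0\}}\ \Delta_w\,\Delta_\chi\,\Delta_{S_1}\cdots\Delta_{S_r}\,\sigma_k(t).
\end{equation}
\end{definition}

The functions $w$, $\chi$ and $S_a$ have degree at most $2k$. Therefore $f_{p,b}$ has degree at most $2k^2$, for all $p$ and $b$.

\begin{lemma}\label{lem:upper}
If $D(p;b)<k^{L-1}-k^2$, then $f_{p,b}\in\Sigma_L^k$.
\end{lemma}

\begin{proof}
The hypothesis implies $L\ge4$. Expanding $\delta$ along its last row, before and after replacing that row by the first three entries of $u_jz'-z_j'u$, we obtain
\[
\delta=z_1'M_{23}-z_2'M_{13}+z_3'M_{12},\qquad
u_j\delta=M'_{j1}M_{23}-M'_{j2}M_{13}+M'_{j3}M_{12}.
\]
Hence $b_i\delta=u_{3+i}\delta-(u_{3+i}-b_i)\delta$ is a combination, with affine coefficients, of products of two elements of $I$ of degree at most two. Inserting $p=\sum_iA_ib_i$ shows that $w$ is a sum of terms $Cq_1\cdots q_k$, where $q_i\in I$, $\deg q_i\le2$, and $\deg C\le D(p;b)+1$.

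Consider the compact set
\[
Z=\{\xi:\ |\xi-\xi^*|\le1,\ \ |y_a|\le(k+1)|y_0|\ \text{ for }1\le a\le r\}\subset\{u_1>0\}.
\]
In the coordinates \eqref{eq:coords}, each $q\in I$ vanishes at $y=0$. Thus $|q|$ is bounded on $Z$ by a constant times $|y_0|$. Apply \eqref{eq:polar} to each product $q_1\cdots q_k$, taking for $q_0$ a sufficiently large positive multiple of $y_0$. This gives
\[
w=\sum_jC_jQ_j^k,\qquad \deg Q_j\le2,\quad \deg C_j\le k^{L-1}-k^2,
\]
where every $Q_j$ has the same sign as $y_0$ at all points of $Z$. The function $G=\sum_jC_j\sigma_k(Q_j)$ therefore equals $\one_{\{y_0>0\}}w$ on $Z$. We claim that
\begin{equation}\label{eq:network}
f_{p,b}=\Delta_G\,\Delta_\chi\,\Delta_{S_1}\cdots\Delta_{S_r}\,\sigma_k(t)\qquad\text{on }\RR^d .
\end{equation}
For $\xi\in Z$ this follows from the values of $G$. For $\xi\notin Z$, one of $\chi,S_1,\dots,S_r$ vanishes at $\xi$, and both sides are zero.

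The functions $\sigma_k(Q_j)$, $\chi$ and $S_a$ belong to $\Sigma_2^k$, and so $G\in\Sigma_{L-1}^k$ by Lemma~\ref{lem:product}. The right-hand side of \eqref{eq:network} is thus a linear combination of functions $\sigma_k(g)$ with $g\in\Sigma_{L-1}^k$.
\end{proof}

\begin{remark}\label{rem:relu}
The set $Z$ is a piece of a double cone whose two halves touch only along $\Gamma$. The function $G$ has pieces of high degree only outside $Z$, where they cancel in \eqref{eq:network}. With the ordinary {\rm ReLU} there is no need for $G$. Indeed, write $f_{p,b}=\one_{\{y_0>0\}}F$ as in \eqref{eq:f}, so that $F\in\Sigma_3^k$. Since $|S_1|\lesssim|y_0|^k$, on any bounded set we have $|F|\le C|y_0|$ for some $C>0$, and there
\[
f_{p,b}={\rm ReLU}(Cy_0+F)-{\rm ReLU}(Cy_0).
\]
\end{remark}

\section{Recovering Ideal Membership from a Network}\label{sec:recover}
We now show that the high degree used in Lemma~\ref{lem:upper} cannot be avoided. Let $J=I+(t)\subset\RR[\xi,t]$ be the ideal of $\Gamma\times\{0\}$. We need its powers with a bound on the degrees:
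\[
J^j_K=\operatorname{span}\{q_1\cdots q_j:\ q_i\in J,\ \deg q_1+\dots+\deg q_j\le K\}.
\]
The spaces $I^j_K$ are defined in the same way. We have $J^{j+1}_K\subset J^j_K$, and multiplication by a polynomial of degree at most $K'$ maps $J^j_K$ into $J^j_{K+K'}$. Put
\[
\pi_0=t-\sum_{a=1}^ry_a^k,\qquad \pi_1=\pi_0-w .
\]
The next lemma contains all the information that we extract from a network.

\begin{lemma}\label{lem:structure}
Suppose that $f_{p,b}$ coincides near $(\xi^*,0)$ with a function in $\Sigma_L^k$. Then there is a finite set $\mathcal G$, and for each $g\in\mathcal G$ there are an integer $K_g$, a polynomial $A_g$, and polynomials $g_*,\ g_\epsilon,\ \pi_{g,\epsilon}\in J$, where $\epsilon\in\{\pm1\}^{r+1}$, with the following properties.
\begin{enumerate}
\item[(a)] The degrees of $g_*$ and $g_\epsilon$ are at most $K_g$, and $\deg A_g\le k^L-kK_g$. Moreover, $g_\epsilon-g_*\in J^k_{K_g}$, and $\pi_{g,\epsilon}$ divides $g_\epsilon$.
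\item[(b)] Let $\Psi$ be any real-valued function on $\RR[\xi,t]$ such that $\Psi(cP)=\Psi(P)$ for all real $c\ne0$. Then there are real numbers $\gamma_g$ with
\begin{equation}\label{eq:key}
\Psi(\pi_0)\,\pi_0^k-\Psi(\pi_1)\,\pi_1^k-\sum_{g\in\mathcal G}\gamma_gA_gg_*^k\ \in\ J^{2k-1}_{k^L},
\end{equation}
and $\gamma_g=0$ whenever $\Psi(\pi_{g,\epsilon})$ does not depend on $\epsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
Fix a network $F$ of depth $L$ that agrees with $f_{p,b}$ near $(\xi^*,0)$. Its \emph{nodes} are its preactivations and its output. Nodes of level $0$ are affine. A node of level $\ell\ge1$ is a linear combination of functions $\sigma_k(h)$ with $h$ of level $\ell-1$, and $F$ has level $L$.

\medskip\noindent\emph{Step 1: the pieces near a generic point of $\Gamma$.}
A \emph{formal piece} of a node is a polynomial obtained from its formula by replacing each occurrence of $\sigma_k(\cdot)$ either by $(\cdot)^k$ or by $0$. At level $\ell$ it has degree at most $k^\ell$. Let $\Pi$ consist of the irreducible factors of all nonzero formal pieces, together with the irreducible polynomials
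\[
\pi_{T,\theta}=t-\sum_{a\in T}y_a^k-\theta w,\qquad T\subset\{1,\dots,r\},\quad\theta\in\{0,1\}.
\]
Proportional polynomials are identified, so that $\Pi$ is finite. A polynomial outside $J$ pulls back to a nonzero polynomial under the parametrization of $\Gamma\times\{0\}$. We can therefore choose $o=(\xi^0,0)$, with $\xi^0\in\Gamma$ as close to $\xi^*$ as we wish, such that
\begin{equation}\label{eq:generic}
\text{every member of $\Pi$ that vanishes at $o$ belongs to $J$.}
\end{equation}
The same then holds for all formal pieces, and for all divisors of nonzero formal pieces.

Choose an open box $U=U'\times(-\eta,\eta)$ about $o$ so small that the following hold on $U$.
\begin{itemize}
\item We have $F=f_{p,b}$, and all terms in the expansion of \eqref{eq:f} that involve the shift by $\chi$ vanish. This is possible because $\chi(\xi^0)>0$ and $w(\xi^0)=S_a(\xi^0)=0$.
\item Every node and every member of $\Pi$ that is nonzero at $o$ has no zeros.
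\item For every node $g$ with $\partial_tg(o)\ne0$, the derivative $\partial_tg$ has no zeros.
\end{itemize}
Let $H$ be the union of the zero sets of the members of $\Pi$, and call the components of $U\setminus H$ \emph{cells}. By induction on the level, on each cell each node equals one of its formal pieces, and is positive, negative, or identically zero. We call the polynomials that arise in this way the \emph{pieces} of the node.

For a node $g$ of level $\ell$, let $g_*$ be the formal piece in which $\sigma_k(h)$ is replaced by the $k$th power exactly when $h(o)>0$. Since $k\ge2$, it has the same value and gradient at $o$ as $g$. Let $\mathfrak m$ be the ideal of polynomials vanishing at $o$, and let $dh$ denote the linear part of the Taylor expansion of $h$ at $o$. The piece $P$ of $g$ on any cell satisfies
\begin{gather}
P-g_*\in J^k_{k^\ell},\label{eq:pieces}\\
P-g_*\equiv\sum_hc_{g,h}\,\one_{\{h>0\}}\,(dh)^k\pmod{\mathfrak m^{k+1}}.\label{eq:jets}
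\end{gather}
Here $h$ runs over the nodes of lower level with $h(o)=0$, the indicators are evaluated on the cell, and the constants $c_{g,h}$ do not depend on the cell. Both statements are trivial at level $0$ and are preserved by linear combinations, so it suffices to pass from $g$ to $\sigma_k(g)$. If $g(o)<0$, then $\sigma_k(g)=0$ on $U$. If $g(o)>0$, we use
\[
P^k-g_*^k=(P-g_*)\sum_{i=0}^{k-1}P^ig_*^{k-1-i},
\]
where the last sum equals $k\,g(o)^{k-1}$ at $o$. If $g(o)=0$, then $P\in J$ by \eqref{eq:generic}. The piece $\one_{\{g>0\}}P^k$ of $\sigma_k(g)$ then lies in $J^k_{k^{\ell+1}}$ and is congruent to $\one_{\{g>0\}}(dg)^k$ modulo $\mathfrak m^{k+1}$. This proves \eqref{eq:pieces} and \eqref{eq:jets}. In particular, all pieces of $g$ have the same value and gradient at $o$ as $g$.

\medskip\noindent\emph{Step 2: jumps along a vertical segment.}
Call $\pi\in\Pi$ a \emph{sheet} if $\pi(o)=0$ and $\partial_t\pi(o)\ne0$. Let $\Phi$ be any real-valued function on $\Pi$ that vanishes on the members that are not sheets. Let $\mathcal G$ be the set of nodes $g$ of level less than $L$ with $g(o)=0$ and $\partial_tg(o)\ne0$. For $g\in\mathcal G$ of level $\ell$, put $K_g=k^\ell$.

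Take $\xi\in U'$ close to $\xi^0$, and outside the zero sets of the leading coefficients and the pairwise resultants, with respect to $t$, of the members of $\Pi$. The excluded set is nowhere dense. The segment $\{\xi\}\times(-\eta,\eta)$ meets $H$ in finitely many points $\tau$, and at each of them exactly one member $\pi_\tau$ of $\Pi$ vanishes. For a function $\varphi$ that is a polynomial on every cell, let $[\varphi]_\tau\in\RR[\xi,t]$ be its polynomial just above $\tau$ minus its polynomial just below $\tau$. Define the polynomial
\[
\Lambda_\xi(\varphi)=\sum_\tau\Phi(\pi_\tau)\,[\varphi]_\tau ,
\]
which depends linearly on $\varphi$.

Each $g\in\mathcal G$ has exactly one zero on the segment and changes sign there. Let $g_\xi$ be its piece on the positive side of this zero, and let $\pi_{g,\xi}$ be the member of $\Pi$ that vanishes at the zero. By continuity $g_\xi$ vanishes there too, so $\pi_{g,\xi}$ divides $g_\xi$. Since $\pi_{g,\xi}$ has a zero in $U$, it vanishes at $o$ and lies in $J$. Since $\partial_tg_\xi(o)\ne0$, it is a sheet, and $g_\xi/\pi_{g,\xi}$ is nonzero at $o$.

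We claim that every node $\varphi$ of level $\ell$ satisfies
\begin{equation}\label{eq:chain}
\Lambda_\xi(\varphi)\equiv\sum_{g\in\mathcal G,\ K_g<k^\ell}\Phi(\pi_{g,\xi})\,A_{\varphi,g}\,g_*^k\pmod{J^{2k-1}_{k^\ell}},
\end{equation}
where the polynomials $A_{\varphi,g}$ do not depend on $\xi$ or $\Phi$, and $\deg A_{\varphi,g}\le k^\ell-kK_g$. At level $0$ both sides vanish. For the induction step it suffices to treat $\sigma_k(h)$, where $h$ has level $\ell-1$. If $h(o)<0$, there is nothing to prove. If $h(o)>0$, then \eqref{eq:pieces} gives
\[
[h^k]_\tau\equiv kh_*^{k-1}[h]_\tau\pmod{J^{2k}_{k^\ell}},
\]
and we multiply the formula for $h$ by $kh_*^{k-1}$.

Now let $h(o)=0$. Then $h_*$ and all pieces $P$ of $h$ lie in $J$, so \eqref{eq:pieces} gives
\[
P^k\equiv h_*^k\pmod{J^{2k-1}_{k^\ell}}.
\]
Consequently, a point $\tau$ can contribute to $\Lambda_\xi(\sigma_k(h))$ modulo $J^{2k-1}_{k^\ell}$ only if $\pi_\tau$ is a sheet and $h$ is positive on exactly one side of $\tau$. In that case $[\sigma_k(h)]_\tau=\pm P^k$, where the piece $P$ vanishes at $\tau$ and hence factors as $P=\pi_\tau R$. There are two possibilities.
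\begin{itemize}
\item If $h\notin\mathcal G$, then $0=\partial_tP(o)=\partial_t\pi_\tau(o)R(o)$. Thus $R\in J$ by \eqref{eq:generic}, and $P^k\in J^{2k}_{k^\ell}$ does not contribute.
\item If $h\in\mathcal G$, there is exactly one such $\tau$. It contributes $\operatorname{sgn}(\partial_th(o))\,\Phi(\pi_{h,\xi})\,h_*^k$.
\end{itemize}
This proves \eqref{eq:chain}. We set $A_g=A_{F,g}$.

\medskip\noindent\emph{Step 3: the choice of $2^{r+1}$ segments.}
For a polynomial $P$ with $P(o)=0$ and $\partial_tP(o)\ne0$, write its zero set near $o$ as a graph $t=\phi_P(\xi)$. Using the coordinates \eqref{eq:coords}, define
\[
\lambda_a(P)=\frac1{k!}\,\frac{\partial^k\phi_P}{\partial y_a^k}(\xi^0),\qquad1\le a\le r .
\]
This number is a linear function of the Taylor polynomial of order $k$ of $\phi_P$ at $\xi^0$. By Step 2, $\lambda_a(\pi_{g,\xi})=\lambda_a(g_\xi)$.

For $g\in\mathcal G$, let $T_g$ be the linear form with $dg(v,T_gv)=0$ for all $v$. For a node $h$ with $h(o)=0$, put $l_{g,h}(v)=dh(v,T_gv)$. Substituting \eqref{eq:jets} into $P(\xi,\phi_P(\xi))=0$ shows that, for the piece $P$ of $g$ on any cell,
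\begin{equation}\label{eq:sheetjet}
\phi_P(\xi^0+v)=\phi_{g_*}(\xi^0+v)-\frac1{\partial_tg(o)}\sum_hc_{g,h}\,\one_{\{h>0\}}\,l_{g,h}(v)^k+\mathcal O(|v|^{k+1}),
\end{equation}
where the indicators are again the constants belonging to that cell. Since $g_*,h_*\in J$, the form $l_{g,h}$ vanishes on the tangent space of $\Gamma$ at $\xi^0$. It is therefore a linear combination of $dy_0,\dots,dy_r$.

For $\epsilon=(\epsilon_0,\dots,\epsilon_r)\in\{\pm1\}^{r+1}$, choose a vector $v_\epsilon$ with $dy_a(v_\epsilon)=\epsilon_a\kappa^a$ for $0\le a\le r$. We fix $\kappa\in(0,1)$ so small that, for each nonzero $l_{g,h}$, the term with the least index $a$ determines the sign of $l_{g,h}(v_\epsilon)$. That sign is then a fixed multiple of $\epsilon_a$. Next, for small $s>0$, choose points $\xi_\epsilon$ as in Step 2 with $|\xi_\epsilon-\xi^0-sv_\epsilon|\le s^2$. If $s$ is small enough, then
\begin{equation}\label{eq:signs}
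\operatorname{sgn}y_a(\xi_\epsilon)=\epsilon_a\quad(0\le a\le r),\qquad |y_a(\xi_\epsilon)|<|y_0(\xi_\epsilon)|\quad(1\le a\le r).
\end{equation}
Put $g_\epsilon=g_{\xi_\epsilon}$ and $\pi_{g,\epsilon}=\pi_{g,\xi_\epsilon}$. Property (a) now holds.

All nodes are $C^1$. Hence, as $s\to0$, the height of the zero of $g$ over $\xi_\epsilon$, divided by $s$, tends to $T_gv_\epsilon$. The value of $h$ at that zero, divided by $s$, then tends to $l_{g,h}(v_\epsilon)$. Fix $s$ small enough for all these finitely many limits. Whenever $l_{g,h}\ne0$, the indicator in \eqref{eq:sheetjet} for $P=g_\epsilon$ is then of the form $(1\pm\epsilon_a)/2$, with $a$ and the sign independent of $\epsilon$. The terms with $l_{g,h}=0$ are absent from \eqref{eq:sheetjet}. It follows that each $\lambda_a(\pi_{g,\epsilon})$ is an affine function of $\epsilon$. A product of $r$ affine functions has no monomial involving all $r+1$ signs, so
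\begin{equation}\label{eq:cancel}
\sum_\epsilon\epsilon_0\cdots\epsilon_r\prod_{a=1}^r\lambda_a(\pi_{g,\epsilon})=0\qquad(g\in\mathcal G).
\end{equation}

\medskip\noindent\emph{Step 4: evaluation on $f_{p,b}$.}
Take $\Phi=\Psi\lambda_1\cdots\lambda_r$ on the sheets. By \eqref{eq:bspline} and \eqref{eq:signs}, $f_{p,b}$ vanishes near the segment over $\xi_\epsilon$ unless all signs are positive. Near the remaining segment,
\[
f_{p,b}=\sum_{T,\theta}(-1)^{|T|+\theta}\sigma_k(\pi_{T,\theta}),
\]
and each $\pi_{T,\theta}$ has its zero on that segment, because $s$ is small.

Along the $y_a$-axis through $\xi^0$, at least one of $z,z'$ is a multiple of $u$. Hence $\delta$ and $w$ vanish on this axis. Thus $\lambda_a(\pi_{T,\theta})$ equals $1$ if $a\in T$ and $0$ otherwise, and only $T=\{1,\dots,r\}$ contributes:
\[
\sum_\epsilon\epsilon_0\cdots\epsilon_r\,\Lambda_{\xi_\epsilon}(F)=(-1)^r\big(\Psi(\pi_0)\pi_0^k-\Psi(\pi_1)\pi_1^k\big).
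\]
Comparing with \eqref{eq:chain}, we obtain \eqref{eq:key} with
\[
\gamma_g=(-1)^r\sum_\epsilon\epsilon_0\cdots\epsilon_r\,\Psi(\pi_{g,\epsilon})\prod_{a=1}^r\lambda_a(\pi_{g,\epsilon}).
\]
The last assertion of (b) follows from \eqref{eq:cancel}.
\end{proof}

To pass from $I$ to the ideal $(b_1,\dots,b_n)$, let $\rho$ be the substitution
\[
u_{3+i}=b_i(x),\qquad z_{3+i}=z'_{3+i}=0\qquad(1\le i\le n).
\]
We regard $\rho(q)$ as a polynomial in the nine variables $u_j,z_j,z_j'$, $j\le3$, with coefficients in $\RR[x]$.

\begin{lemma}\label{lem:ideal}
Let $q\in I$. Every monomial of $\rho(q)$ contains one of the variables $z_j,z_j'$. The coefficient of each of the six linear monomials $z_j,z'_j$ has the form
\[
\sum_{i=1}^nC_i(x,b(x))\,b_i(x),\qquad \deg C_i\le\deg q-2 .
\]
\end{lemma}

\begin{proof}
With $u=(u_1,u_2,u_3,b(x))$, we have $q(x,u,\alpha u,\alpha'u)=0$ identically. Setting $\alpha=\alpha'=0$ proves the first statement. Differentiating with respect to $\alpha$ at $\alpha=\alpha'=0$ gives
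\[
\sum_{j=1}^3u_j\,\frac{\partial q}{\partial z_j}(x,u,0,0)+\sum_{i=1}^nb_i(x)\,\frac{\partial q}{\partial z_{3+i}}(x,u,0,0)=0 .
\]
Now differentiate with respect to $u_j$, $j\le3$, and set $u_1=u_2=u_3=0$. At $u=(0,0,0,b(x))$ and $z=z'=0$ we find
\[
\frac{\partial q}{\partial z_j}=-\sum_{i=1}^nb_i(x)\,\frac{\partial^2q}{\partial u_j\,\partial z_{3+i}} .
\]
The left-hand side is the coefficient of $z_j$ in $\rho(q)$. The argument for $z_j'$ is the same.
\end{proof}

We can now prove our first main result.

\begin{theorem}\label{thm:reduction}
Let $k\ge2$, and let $p,b_1,\dots,b_n$ be polynomials in $m$ variables with $\deg p\le1$ and $\deg b_i\le2$. The function $f_{p,b}$ of $m+3n+10$ variables has degree at most $2k^2$ and satisfies the following.
\begin{enumerate}
\item[(a)] If $D(p;b)<k^{L-1}-k^2$, then $f_{p,b}\in\Sigma_L^k$.
\item[(b)] If $f_{p,b}$ coincides near $(\xi^*,0)$ with a function in $\Sigma_L^k$, then $D(p;b)\le2k^L$.
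\end{enumerate}
In particular, $f_{p,b}$ is a {\rm ReLU}$^k$ network if and only if $p\in(b_1,\dots,b_n)$. In that case its least depth is $\log_k(1+D(p;b))+\mathcal O(1)$, with an absolute implied constant.
\end{theorem}

\begin{proof}
Part (a) is Lemma~\ref{lem:upper}. For (b), take $\Psi=1$ in Lemma~\ref{lem:structure}. All $\gamma_g$ vanish, so
\[
\pi_0^k-\pi_1^k\in J^{2k-1}_{k^L}.
\]
The coefficient of $t^{k-1}$ in $\pi_0^k-\pi_1^k$ is $kw$. In a product of $2k-1$ elements of $J$, every contribution to the coefficient of $t^{k-1}$ uses the $t$-free parts of at least $k$ factors, and these parts lie in $I$. Therefore $w\in I^k_{k^L}$.

Write $w$ as a sum of products $q_1\cdots q_k$ with $q_i\in I$ and $\sum_i\deg q_i\le k^L$, and apply $\rho$. We have $\rho(w)=p\,\delta y_0^{k-2}$. Choose a monomial of $\delta y_0^{k-2}$. It has degree $k$ in $(z,z')$ and degree $k-1$ in $u$, and its coefficient in $\rho(w)$ is a nonzero constant times $p$.

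Consider a contribution to this monomial in $\rho(q_1)\cdots\rho(q_k)$. By Lemma~\ref{lem:ideal}, each factor supplies a monomial of degree exactly one in $(z,z')$. At least one of these $k$ monomials has degree zero in $u$, and its coefficient is a combination of the $b_i$ as in Lemma~\ref{lem:ideal}. Substituting $b(x)$ at most doubles degrees. Adding all contributions gives $p=\sum_iA_ib_i$ with $\deg A_i\le2k^L$.
\end{proof}

\section{Depth Separation at Fixed Degree}\label{sec:depth}
Theorem~\ref{thm:reduction} determines the depth up to an additive constant. To separate consecutive depths, we use a nonconstant $\Psi$ in Lemma~\ref{lem:structure}. For a Laurent polynomial in $s$, let $\deg_s$ denote the largest exponent that occurs, with $\deg_s0=-\infty$.

\begin{lemma}\label{lem:sharp}
Let $p=1$, and let $E\ge2k-3$ be an integer. Suppose that there are real Laurent polynomials $x_j(s)$ with $\deg_sx_j\le1$ for all $j$ and $\deg_sb_i(x(s))\le-E$ for all $i$. If $f_{1,b}$ coincides near $(\xi^*,0)$ with a function in $\Sigma_L^k$, then
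\[
E\le k^{L-1}-2k .
\]
\end{lemma}

\begin{proof}
For $q\in\RR[\xi]$, let $\widetilde q$ be obtained from $\rho(q)$ by substituting $x=x(s)$ and multiplying each of the nine remaining variables by $s^{-E}$. Put $\nu(q)=\deg_s\widetilde q$. Then
\[
\nu(qq')=\nu(q)+\nu(q'),\qquad \nu(q+q')\le\max\{\nu(q),\nu(q')\},\qquad \nu(q)\le\deg q .
\]
We also have
\begin{equation}\label{eq:nuI}
\nu(q)\le\deg q-2-2E\qquad(q\in I).
\end{equation}
Indeed, the terms of $\rho(q)$ of degree at least two in the nine variables satisfy this bound directly, and Lemma~\ref{lem:ideal} covers the others. The definitions give $\nu(y_a)\le-2E$ and $\nu(w)=-(2k-1)E$.

Write a polynomial $P\in\RR[\xi,t]$ as $P^{(0)}+P^{(1)}t+\cdots$, and define
\[
\Psi(P)=\begin{cases}1,&\nu(P^{(0)})<\nu(P^{(1)})-(2k-1)E,\\ 0,&\text{otherwise.}\end{cases}
\]
Then $\Psi(\pi_0)=1$ and $\Psi(\pi_1)=0$. We apply Lemma~\ref{lem:structure} and claim that
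\begin{equation}\label{eq:good}
\nu(g_*^{(1)})>K_g-2k-E\quad\Longrightarrow\quad\gamma_g=0 .
\end{equation}

Assume the inequality, fix $\epsilon$, and write $P=g_\epsilon$ and $\pi=\pi_{g,\epsilon}$. By \eqref{eq:nuI} and $E\ge2k-3$, every $q\in I$ of degree at most $K_g-1$ satisfies
\begin{equation}\label{eq:small}
\nu(q)\le K_g-3-2E<\nu(g_*^{(1)}).
\end{equation}
Since $P-g_*\in J^k_{K_g}$ and $k\ge2$, this applies to $P^{(1)}-g_*^{(1)}$, and so $\nu(P^{(1)})=\nu(g_*^{(1)})$. Moreover, $P^{(0)}-g_*^{(0)}\in I^k_{K_g}$, so \eqref{eq:nuI} gives
\[
\nu(P^{(0)}-g_*^{(0)})\le K_g-2k-2kE<\nu(g_*^{(1)})-(2k-1)E .
\]
Hence $\Psi(P)=\Psi(g_*)$. Next write $P=\pi R$, so that
\[
P^{(0)}=\pi^{(0)}R^{(0)},\qquad P^{(1)}=\pi^{(1)}R^{(0)}+\pi^{(0)}R^{(1)} .
\]
Since $\pi^{(0)}\in I$, the bound \eqref{eq:small} applies to the last term. Thus $\nu(P^{(1)})=\nu(\pi^{(1)})+\nu(R^{(0)})$, and both summands are finite. It follows that $\Psi(\pi)=\Psi(P)=\Psi(g_*)$. This value does not depend on $\epsilon$, which proves \eqref{eq:good}.

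Now take the coefficient of $t^k$ in \eqref{eq:key}. Since $2k-1>k$ and $g_*^{(0)}\in I$, we obtain
\[
q:=1-\sum_g\gamma_gA_g^{(0)}\big(g_*^{(1)}\big)^k\in I .
\]
By \eqref{eq:good}, the value of $\nu$ on each term of the sum is at most
\[
k^L-kK_g+k(K_g-2k-E)=k\,(k^{L-1}-2k-E).
\]
If this number were negative, $\widetilde q$ would equal $1$ plus terms with negative powers of $s$. This is impossible, because $\widetilde q$ vanishes at $z=z'=0$ by Lemma~\ref{lem:ideal}.
\end{proof}

\begin{theorem}\label{thm:hierarchy}
Let $k\ge2$ and $L\ge1$. There are $d\le9L\log_2k$ and a function $f\in\Sigma_L^k$ on $\RR^d$, of degree at most $2k^2$, that does not coincide with any function in $\Sigma_{L-1}^k$ on $\BB^d$, or on any other neighborhood of the origin.
\end{theorem}

\begin{proof}
For $L\le3$, take the univariate monomial of degree $k^{L-1}+1\le2k^2$. Let $L\ge4$ and put
\[
E=k^{L-2}-2k+1\ \ge\ (k-1)^2\ \ge\ 2k-3 .
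\]
The binary expansion of $E$ gives integers $1=e_1<\dots<e_\mu=E$ with $\mu\le1+2\log_2E$ and $e_{j+1}=e_j+e_{i(j)}$, where $i(j)\in\{1,j\}$. In the variables $x_0,\dots,x_\mu$, let $b$ consist of the $\mu+1$ polynomials
\[
1-x_0x_1,\qquad x_{j+1}-x_jx_{i(j)}\quad(1\le j<\mu),\qquad x_\mu .
\]
Let $f$ be $f_{1,b}$, translated so that $(\xi^*,0)$ becomes the origin. The dimension is
\[
d=4\mu+14\le18+8(L-2)\log_2k\le9L\log_2k .
\]

On the curve $x_0=s$, $x_j=s^{-e_j}$, the last polynomial equals $s^{-E}$ and the others vanish. If $f$ agreed near the origin with a function in $\Sigma_{L-1}^k$, Lemma~\ref{lem:sharp} would give $E\le k^{L-2}-2k$, which is false.

For the upper bound, write $i=i(j)$ and note that
\[
x_{j+1}-x_1^{e_{j+1}}=(x_{j+1}-x_jx_i)+x_i(x_j-x_1^{e_j})+x_1^{e_j}(x_i-x_1^{e_i}).
\]
By induction, $D(x_j-x_1^{e_j};b)\le e_j-1$, and hence $D(x_1^E;b)\le E-1$. The identity
\[
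1=(1-x_0x_1)\sum_{j=0}^{E-1}(x_0x_1)^j+x_0^Ex_1^E
\]
then gives
\[
D(1;b)\le2E-1<k(E+k-1)=k^{L-1}-k^2 .
\]
Thus $f\in\Sigma_L^k$ by Lemma~\ref{lem:upper}.
\end{proof}

In Theorem~\ref{thm:hierarchy} the depth grows linearly with the dimension. A much faster growth follows from the classical lower bound for ideal membership \cite{mm}; see also \cite{bs}. Here a binomial is a difference of two monomials. The membership degree of rational polynomials is the same over $\mathbb Q$ and over $\RR$, since it is determined by the solvability of rational linear systems.

\begin{theorem}[Mayr and Meyer, 1982]\label{thm:mm}
There is an absolute constant $C$ with the following property. For every $j\ge1$ there are binomials $p,b_1,\dots,b_n$ of degree at most $C$ in at most $Cj$ variables, with $n\le Cj$, such that $2^{2^j}\le D(p;b)<\infty$.
\end{theorem}

\begin{theorem}\label{thm:exp}
There are absolute constants $c>0$ and $d_0$ such that the following holds for all $k\ge2$ and $d\ge d_0$. There is a {\rm ReLU}$^k$ network function on $\RR^d$, of degree at most $2k^2$, such that every {\rm ReLU}$^k$ network that agrees with it on $\BB^d$, or on any other neighborhood of the origin, has depth
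\[
L\ge\frac{2^{cd}}{\log_2k}.
\]
\end{theorem}

\begin{proof}
Take the binomials of Theorem~\ref{thm:mm}. Build each of their monomials by multiplying one variable at a time. For each partial product introduce a new variable, and add the quadratic relation that defines it to the list of generators. The original binomials then become affine polynomials in the enlarged set of variables.

We obtain a system $(p';b')$ with $\mathcal O(j)$ variables and generators, with $\deg p'\le1$ and $\deg b_i'\le2$. The quotient by the defining relations is the original polynomial ring, so $p'$ lies in the ideal generated by $b'$. Substituting the partial products back into a certificate multiplies its degree by at most $C$. Hence
\[
2^{2^j}/C\le D(p';b')<\infty .
\]

The function $f_{p',b'}$ has at most $C'j$ variables, where $C'$ is absolute. Choose $j=\lfloor d/C'\rfloor$, and add unused variables to $x$ so that the dimension is exactly $d$. This does not change the membership degree. Translate $(\xi^*,0)$ to the origin. By Theorem~\ref{thm:reduction}, the resulting function is a ReLU$^k$ network, and every network of depth $L$ that agrees with it near the origin satisfies $2k^L\ge2^{2^j}/C$. Thus $L\log_2k\ge2^j-\log_2(2C)$, which proves the theorem.
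\end{proof}

The same phenomenon occurs for all continuously differentiable spline activations, including quadratic and cubic B-splines. The simulation of one spline activation by another that we use below is standard (cf.\ \cite{gribonval}).

\begin{corollary}
Let $\varrho\in C^1(\RR)$ be a piecewise polynomial with finitely many pieces that is not a polynomial. There are constants $N_\varrho$ and $c_\varrho>0$ such that, for every $d\ge d_0$, some function of degree at most $N_\varrho$ is represented on $\BB^d$ by a network with activation $\varrho$, but not by any such network with fewer than $c_\varrho2^{cd}$ hidden layers.
\end{corollary}

\begin{proof}
Let $k\ge2$ be the largest integer with $\varrho\in C^{k-1}$, and choose $j\ge1$ such that $\varrho$ has degree at most $k^j$. Then $\varrho$ is a polynomial of degree at most $k^j$ plus a sum of terms $A(t)\sigma_k(t-t_i)$ with $\deg A\le k^j-k$. By Lemma~\ref{lem:product}, $\varrho\in\Sigma_j^k$. Hence every $\varrho$-network of depth $L$ belongs to $\Sigma_{jL}^k$.

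Conversely, let the $k$th derivative of $\varrho$ jump at $t_0$. For $t$ in a bounded interval and all small $s>0$, the function $\varrho(t_0+st)$ is a polynomial in $s$. Its coefficient of $s^k$ is $\alpha t^k+\beta\sigma_k(t)$ with $\beta\ne0$. By interpolation in $s$, this coefficient is a linear combination of finitely many functions $\varrho(t_0+s_it)$. The same argument at a point where $\varrho$ is smooth and $\varrho^{(k)}\ne0$ produces $t^k$. So $\sigma_k$ is a shallow $\varrho$-network on every bounded interval, and every ReLU$^k$ network is a $\varrho$-network on $\BB^d$. Theorem~\ref{thm:exp} now gives the result with $N_\varrho=2k^2$ and $c_\varrho=1/(j\log_2k)$.
\end{proof}

\begin{remark}
By Remark~\ref{rem:relu}, on $\BB^d$ each function $f_{p,b}$ is represented by three {\rm ReLU}$^k$ layers followed by one layer with two ordinary {\rm ReLU} neurons. For the functions of Theorem~\ref{thm:exp}, these two neurons therefore replace a number of {\rm ReLU}$^k$ layers that is exponential in $d$.
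\end{remark}

\section{Conclusions}\label{sec:conclusions}
For polynomials, the depth needed by a ReLU$^k$ network is the logarithm of the degree. For the functions $f_{p,b}$, it is governed instead by the degree of an ideal membership certificate, which can be far larger than the degree of any piece of the function. As a result, every additional layer represents new functions of degree at most $2k^2$, and the depth required at this degree can be exponential in the dimension. The collapse of ReLU networks to two hidden layers has no counterpart for $C^1$ spline activations, even after the degree is fixed.

Our results concern exact representation and give no lower bounds for approximation. The examples have curved interfaces, and their dimension grows with the depth. We do not know whether the depth of a ReLU$^k$ network function can be bounded in terms of its degree and dimension together, or in terms of its degree alone when the pieces are polyhedral. We also do not know the least degree at which the hierarchy becomes infinite.

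\end{document}
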